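\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\mse}{MSE}
\newcommand{\hil}{\mathbb H}
\newcommand{\Ker}{\mathbb K}

\title{A short proof of the target alignment rates\\
for truncated kernel ridge regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral truncation can make kernel ridge regression (KRR) converge faster.
Amini, Baumgartner and Feng showed this by finding the order of the mean squared
error of truncated KRR when the kernel eigenvalues and the coefficients of the
target decay polynomially. We give a shorter proof of their theorem. The
shrinkage bias and the variance are the same sum at two values of an exponent,
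and one two-sided estimate handles that sum at every truncation level. By
monotonicity, the best rate of full KRR can then be read off at a single value
of the regularization parameter. The argument is self-contained and includes the
lower bounds. It also corrects the original statement in a few boundary cases,
such as a missing logarithm at the point where full KRR saturates.
\end{abstract}

\section{Introduction}

Kernel ridge regression (KRR) shrinks the data along each eigenvector of the
kernel matrix. Truncated KRR (TKRR) does the same along the leading $r$
eigenvectors and discards the others. Truncation saves computation, and it can
also improve accuracy. Full KRR has to control its variance by shrinkage alone,
which biases even the leading coordinates, whereas TKRR can control its variance
through $r$.

The main theorem of Amini, Baumgartner and Feng~\cite[Theorem~2]{abf} quantifies
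this effect under polynomial decay. It gives the order of the mean squared error
(MSE) as a function of $r$ and the regularization parameter $\lambda$. It then
shows that the rate of TKRR keeps improving as the target becomes better aligned
with the kernel, while the best rate of full KRR saturates.

The proof in~\cite{abf} estimates the bias and the variance separately, each in
two cases according to the relative size of $r$ and $\lambda$. It optimizes full
KRR by going through six further cases, and it asserts the matching lower bounds
for the sums without writing them out. In this paper, we replace this case
analysis by two inequalities.

\medskip
\noindent\textbf{Main contributions}
\begin{enumerate}[(i)]\itemsep=0ex
\item We obtain the order of both the shrinkage bias and the variance, from
above and below, from the single estimate~\eqref{eq:key}. Its proof does not
distinguish whether truncation or shrinkage is the stronger regularizer.
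\item We find the best rate of full KRR without optimizing over $\lambda$. The
monotonicity bound~\eqref{eq:sandwich} takes the place of the six cases.
\item We determine the order of the MSE for all $r$ and $\lambda$
(Theorem~\ref{thm:rate}). This proves the statement of~\cite{abf} wherever it is
true, and gives the correct order in the boundary cases where it is not
(Section~\ref{sec:poly} and Appendix~\ref{app:compare}).
\end{enumerate}

\noindent\textbf{Related work.}
The closest work is~\cite{abf}, to which the setting, the exact MSE formula and
the rates are due; it builds on~\cite{amini}. Rates for full KRR under
polynomial decay appear in~\cite{cdv,cui}. Ridge regression is compared with
spectral cut-off coordinate by coordinate in~\cite{dhillon}, and in terms of
minimax rates in~\cite{dicker}. The analysis of truncation is extended to other
losses in~\cite{wang}, by way of a kernel complexity function. Two-sided
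learning curves for full KRR under random design are proved in~\cite{li}, where
the saturation threshold is already singled out as the case that requires
logarithmic factors.

Our tools are standard. Splitting a spectral sum where the eigenvalues cross
$\lambda$ is done in~\cite{abf,dhillon}, among many others. The monotonicity
argument is the one behind the \emph{balanced oracle} in inverse problems;
see~\cite[Eqn.~(1.20)]{bhr}. What we add is the reduction to one sum with one
cut-off, and its combination with that argument. None of the cited results is
used in our proofs.

\section{Kernel Ridge Regression}

Fix design points $x_1,\dots,x_n$ in a set $\mathcal X$, and suppose that we
observe
\[
y_j=f^*(x_j)+w_j,\qquad \mathbb E w=0,\qquad \operatorname{cov}(w)=\sigma^2I_n .
\]
Let $\hil$ be a reproducing kernel Hilbert space on $\mathcal X$ with kernel
$\Ker$. For $\lambda>0$, the full KRR estimator is the minimizer over $\hil$ of
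\begin{equation}\label{eq:obj}
\frac1n\sum_{j=1}^n\bigl(y_j-f(x_j)\bigr)^2+\lambda\|f\|_\hil^2 .
\end{equation}
As in~\cite{abf}, the kernel matrix $K=\frac1n(\Ker(x_i,x_j))$ is taken to be
invertible. Its eigenvalues are $\mu_1\ge\dots\ge\mu_n>0$, with orthonormal
eigenvectors $u_1,\dots,u_n$.

\medskip
\noindent\textbf{Notation.}
Put $Sf=n^{-1/2}(f(x_1),\dots,f(x_n))$, $\|f\|_n=\|Sf\|_2$ and
\[
\nu=\sigma^2/n .
\]
The symbols $\lesssim$ and $\asymp$ denote one- and two-sided bounds up to
positive constants. These constants may depend on the exponents $\alpha,\gamma$
introduced below and on the constants in the hypotheses, but not on
$n,r,\lambda$ or $\sigma$.

\section{Truncated Kernel Ridge Regression}

Let $\psi_i=(\mu_i\sqrt n)^{-1}\sum_j u_{ij}\Ker(\cdot,x_j)$. We have
$S\psi_i=Ku_i/\mu_i$, and the reproducing property gives
$\langle f,\psi_i\rangle_\hil=u_i^TSf/\mu_i$ for $f\in\hil$. Hence
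\begin{equation}\label{eq:psi}
S\psi_i=u_i,\qquad
\langle\psi_i,\psi_j\rangle_\hil=\frac{1\{i=j\}}{\mu_i},\qquad
\{\psi_1,\dots,\psi_n\}^\perp=\ker S .
\end{equation}
For $r\in\{1,\dots,n\}$, the TKRR estimator $\widetilde f_{r,\lambda}$ is the
minimizer of~\eqref{eq:obj} over the span of $\psi_1,\dots,\psi_r$.

This is the estimator of~\cite{abf}. Indeed, by~\eqref{eq:psi}, $\psi_i$ is the
minimum-norm interpolant of the values $\sqrt n\,u_i$, and the inner product
that~\cite{abf} places on the span is the one inherited from $\hil$. The choice
$r=n$ gives full KRR, since a component in $\ker S$ increases the penalty and
leaves the fit unchanged.

\section{Target alignment}

The error depends on the target only through its coordinates in the eigenbasis.

\begin{definition}[\cite{abf}]
The \emph{target alignment scores} of $f^*$ are $\xi_i^*=u_i^TSf^*$,
$1\le i\le n$.
\end{definition}

Write $\mse(r,\lambda)=\mathbb E\|\widetilde f_{r,\lambda}-f^*\|_n^2$. The next
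identity is~\cite[Theorem~1]{abf}; a direct derivation takes a few lines
(Appendix~\ref{app:exact}).

\begin{theorem}[Exact MSE]\label{thm:exact}
We have $\mse(r,\lambda)=B+T+V$, where the shrinkage bias, the truncation bias
and the variance are
\[
B=\lambda^2\sum_{i\le r}\frac{(\xi_i^*)^2}{(\mu_i+\lambda)^2},\qquad
T=\sum_{r<i\le n}(\xi_i^*)^2,\qquad
V=\nu\sum_{i\le r}\frac{\mu_i^2}{(\mu_i+\lambda)^2}.
\]
\end{theorem}

\subsection{Polynomial alignment}\label{sec:poly}

From now on, suppose that for some $\alpha>1/2$ and $\gamma>0$,
\begin{equation}\label{eq:decay}
\mu_i\asymp i^{-\alpha},\qquad (\xi_i^*)^2\asymp i^{-2\gamma\alpha-1},
\qquad 1\le i\le n .
\end{equation}
Define
\[
\delta=\min(1,\gamma),\qquad s(t)=\frac{2t\alpha}{2t\alpha+1},\qquad
\ell(x)=\begin{cases}1,&\gamma\ne1,\\ \log(2+x),&\gamma=1.\end{cases}
\]

\begin{theorem}\label{thm:rate}
Assume~\eqref{eq:decay} and put $\eta=\min(r,\lambda^{-1/\alpha})$. For
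$\lambda\lesssim1$,
\begin{equation}\label{eq:main}
\mse(r,\lambda)\;\asymp\;
\lambda^2\max\bigl(1,\eta^{-2(\gamma-1)\alpha}\bigr)\,\ell(\eta)
+r^{-2\gamma\alpha}\Bigl(1-\frac rn\Bigr)+\nu\eta ,
\end{equation}
while $\mse(r,\lambda)\asymp1+\nu/\lambda^2$ for $\lambda\ge1$.
\begin{enumerate}[(a),wide]
\item If $\gamma>1$, $\lambda\asymp\nu^{\gamma\alpha/(2\gamma\alpha+1)}$ and
$r\asymp\nu^{-1/(2\gamma\alpha+1)}$, then TKRR satisfies
\[
\mse(r,\lambda)\asymp\nu^{s(\gamma)} .
\]
\item Let $0<\sigma^2\lesssim n$ and
$m=\bigl(\ell(1/\nu)/\nu\bigr)^{1/(2\delta\alpha+1)}$. If $m\lesssim n$, then
full KRR satisfies
\[
\inf_{\lambda>0}\mse(n,\lambda)\;\asymp\;\nu m
\;=\;\nu^{s(\delta)}\,\ell(1/\nu)^{1/(2\delta\alpha+1)},
\]
and every $\lambda\asymp m^{-\alpha}$ attains this order. If $m>n$, the infimum
is of order $\sigma^2$, which is attained as $\lambda\downarrow0$.
\end{enumerate}
\end{theorem}

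For $\gamma\ne1$, the condition $m\lesssim n$ means
$\sigma^2\gtrsim n^{-2\delta\alpha}$, and part~(b) then gives the rate
$\nu^{s(\delta)}$ at $\lambda\asymp\nu^{\alpha/(2\delta\alpha+1)}$. In the
\emph{over-aligned} regime $\gamma>1$, full KRR is therefore held to
$\nu^{s(1)}$, while TKRR reaches $\nu^{s(\gamma)}$.

Let us compare with~\cite[Theorem~2]{abf}, which assumes $\alpha\ge1$. Its
version of~\eqref{eq:main} has no factor $\ell$, has $1\{r<n\}$ in place of
$1-r/n$, and places no restriction on $\lambda$. Its part~(a) is the same as
ours. Its part~(b) asserts the rate $\nu^{s(\delta)}$, at the $\lambda$ just
given, whenever $n^{-2\alpha}\lesssim\sigma^2\lesssim n$. The two theorems give
identical conclusions when $\gamma\neq1$, $\lambda\lesssim1$ and
$\sigma^2\gtrsim n^{-2\delta\alpha}$, a range that includes every fixed noise
level. They differ only in four boundary cases, and in each of them the original
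statement fails:
\begin{enumerate}\itemsep=0ex
\item At $\gamma=1$, the shrinkage bias and the best rate of full KRR carry a
logarithm.
\item When $r$ is close to $n$ and both $\sigma$ and $\lambda$ are very small,
the factor $1-r/n$ is needed in the lower bound.
\item For $\gamma<1$ and $\sigma^2\ll n^{-2\gamma\alpha}$, interpolation beats
the rate $\nu^{s(\gamma)}$.
\item As $\lambda\to\infty$, the MSE stays bounded.
\end{enumerate}
Appendix~\ref{app:compare} verifies the agreement and gives a counterexample for
each case.

\section{Conclusion}

Under polynomial decay, truncation and shrinkage act on the bias and variance
sums through a common cut-off, and each sum has the order of its terms up to
that cut-off. This fact and monotonicity in $\lambda$ yield the MSE of TKRR, its
fast rate in the over-aligned regime, and the saturation of full KRR.

\medskip
\noindent\textbf{Limitations and extensions.}
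Like the theorem of~\cite{abf}, our results concern a fixed design and the
empirical norm, and the tuning depends on $\alpha$, $\gamma$ and $\sigma$. The
lower bounds apply to these particular estimators and are not minimax
statements. The constants are not uniform as $\gamma\to1$, as the logarithm at
that value shows.

\section{Proofs}

This section proves Theorem~\ref{thm:rate}, starting from the identity in
Theorem~\ref{thm:exact}.

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Let $\lambda\lesssim1$ and $k=\lceil\eta\rceil$, so that $1\le k\le r$ and
$k\asymp\eta$. For every $i\le r$,
\[
(\mu_i+\lambda)^{-1}\asymp\min(i^\alpha,\lambda^{-1})
=\min(i,\eta)^\alpha\asymp\min(i,k)^\alpha .
\]
Consequently, for any fixed $p>0$,
\begin{equation}\label{eq:key}
\sum_{i\le r}\frac{i^{-p-1}}{(\mu_i+\lambda)^2}
\;\asymp\;\sum_{i\le k}i^{2\alpha-p-1}+k^{2\alpha}\sum_{k<i\le r}i^{-p-1}
\;\asymp\;\sum_{i\le k}i^{2\alpha-p-1}.
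\end{equation}
The last step holds because the term we dropped is at most
$k^{2\alpha}\int_k^\infty x^{-p-1}dx=k^{2\alpha-p}/p$, while the indices
$k/2\le i\le k$ already contribute an amount of order $k^{2\alpha-p}$.

Taking $p=2\alpha-1$ and then $p=2\gamma\alpha$ in~\eqref{eq:key} gives
\begin{equation}\label{eq:BV}
V\asymp\nu\eta,\qquad
B\asymp\lambda^2\sum_{i\le k}i^{2(1-\gamma)\alpha-1}
\asymp\lambda^2\eta^{2(1-\delta)\alpha}\ell(\eta).
\end{equation}
Here we used that $\sum_{i\le k}i^{q-1}$ has order $\max(1,k^q)$ for $q\ne0$ and
order $\log(2+k)$ for $q=0$. Since $\eta\gtrsim1$, these are the last and first
terms of~\eqref{eq:main}. For the middle term, keep $p=2\gamma\alpha$ and use
$1-t^p\asymp1-t$ on $[0,1]$ to get
$T\asymp\int_r^nx^{-p-1}dx\asymp r^{-p}(1-r/n)$. This proves~\eqref{eq:main}.
For $\lambda\ge1$ we have $\mu_i+\lambda\asymp\lambda$, so $B+T\asymp1$ and
$V\asymp\nu/\lambda^2$.

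\medskip
\noindent\textbf{Proof of part (a).}
Here $\lambda\asymp r^{-\gamma\alpha}\le r^{-\alpha}$, so $\lambda\lesssim1$ and
$\eta\asymp r$. As
$\lambda^2\asymp r^{-2\gamma\alpha}\asymp\nu r\asymp\nu^{s(\gamma)}$, the claim
follows from~\eqref{eq:main}.

\medskip
\noindent\textbf{Proof of part (b).}
Now $r=n$ and $T=0$. Term by term, $B$ increases with $\lambda$ and $V$
decreases. Given any $\lambda_0>0$, the MSE is thus at least $B(\lambda_0)$ to
the right of $\lambda_0$ and at least $V(\lambda_0)$ to the left, whence
\begin{equation}\label{eq:sandwich}
\min\{B(\lambda_0),V(\lambda_0)\}\;\le\;\inf_{\lambda>0}\mse(n,\lambda)
\;\le\;B(\lambda_0)+V(\lambda_0).
\end{equation}
Since $\nu\lesssim1$, the number $m$ lies, up to constants, between two fixed
positive powers of $1/\nu$. Hence $m\gtrsim1$ and $\ell(m)\asymp\ell(1/\nu)$,
so that $m^{-2\delta\alpha-1}\ell(m)\asymp\nu$.

If $m\lesssim n$, any $\lambda_0\asymp m^{-\alpha}$ has $\eta\asymp m$.
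Then~\eqref{eq:BV} gives $B(\lambda_0)\asymp\nu m\asymp V(\lambda_0)$,
and~\eqref{eq:sandwich} proves the claim.

If $m>n$, take $\lambda_0=n^{-\alpha}$. Then $V(\lambda_0)\asymp\sigma^2$ and,
because $\ell(x)/x$ is decreasing,
\[
B(\lambda_0)\asymp n^{-2\delta\alpha}\ell(n)
\ge n\,m^{-2\delta\alpha-1}\ell(m)\asymp\sigma^2 .
\]
So the infimum is $\gtrsim\sigma^2$ by~\eqref{eq:sandwich}, while
$\mse(n,\lambda)\to\sigma^2$ as $\lambda\downarrow0$.
\end{proof}

\appendix

\section{Remaining proof}\label{app:exact}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
The variable $z_i=u_i^Ty/\sqrt n$ has mean $\xi_i^*$ and variance $\nu$.
By~\eqref{eq:psi}, the objective~\eqref{eq:obj} at $f=\sum_{i\le r}a_i\psi_i$
equals
\[
\sum_{i\le r}\bigl[(z_i-a_i)^2+\lambda a_i^2/\mu_i\bigr]+\sum_{i>r}z_i^2 ,
\]
whose unique minimizer is $a_i=\mu_iz_i/(\mu_i+\lambda)$. Now take expectations
in $\|\widetilde f_{r,\lambda}-f^*\|_n^2=\sum_{i\le r}(a_i-\xi_i^*)^2+T$.
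\end{proof}

\section{Matching the two statements}\label{app:compare}

The expression given for the order of the MSE in~\cite{abf} is
\[
F=\lambda^2\max\bigl(1,\eta^{-2(\gamma-1)\alpha}\bigr)
+r^{-2\gamma\alpha}1\{r<n\}+\nu\eta .
\]

\subsection{Where they agree}

Let $\gamma\ne1$ and $\lambda\lesssim1$. By~\eqref{eq:main}, we always have
$\mse\lesssim F$, and $\mse\asymp F$ if $r\le n/2$ or $r=n$. If
$\sigma^2\gtrsim n^{-2\gamma\alpha}$, and in particular if
$\sigma^2\gtrsim n^{-2\delta\alpha}$, then $\mse\asymp F$ for $n/2<r<n$ as well,
because the middle term is absorbed by the others. Indeed, either $\eta=r$ and
$\nu\eta\ge\sigma^2/2\gtrsim r^{-2\gamma\alpha}$, or $\lambda=\eta^{-\alpha}$
and the first term is at least $\eta^{-2\gamma\alpha}\ge r^{-2\gamma\alpha}$.
Parts~(a) and~(b) were compared in Section~\ref{sec:poly}.

\subsection{Where a correction is needed}

Let $\mathcal X$ consist of the pairs of integers $(n,i)$ with $1\le i\le n$,
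and use the design $x_i=(n,i)$. Take the diagonal kernel with
$\Ker(x_i,x_i)=n\,i^{-\alpha}$ and the target
$f^*(x_i)=\sqrt n\,i^{-\gamma\alpha-1/2}$. Then~\eqref{eq:decay} holds with
equalities. The following examples correspond to the four cases of
Section~\ref{sec:poly}.
\begin{enumerate}
\item Let $\gamma=\sigma=1$, $r=n$ and $\lambda=n^{-\alpha/(2\alpha+1)}$. Then
$F\asymp\lambda^2$, but
$B\ge\frac14\lambda^2\sum_{i\le\eta}i^{-1}\asymp\lambda^2\log n$. By
Theorem~\ref{thm:rate}(b), the best rate of full KRR is
$n^{-s(1)}(\log n)^{1/(2\alpha+1)}$.

\item Let $r=n-1$ and send $\lambda$ and $\sigma$ to zero. The MSE tends to
$n^{-2\gamma\alpha-1}$, whereas $F$ tends to $(n-1)^{-2\gamma\alpha}$. The ratio
of the second limit to the first is unbounded in $n$.

\item Let $\gamma<1$ and $\sigma^2=n^{-2\alpha}$. As $\lambda\downarrow0$, the
MSE of full KRR tends to $\sigma^2=\nu^{s(1)}$, which is $o(\nu^{s(\gamma)})$ as
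$n\to\infty$.

\item As $\lambda\to\infty$, the MSE tends to $\|f^*\|_n^2\asymp1$, whereas
$F\ge\lambda^2$.
\end{enumerate}

\end{document}
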